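# The price of convexity in compressed sensing and phase retrieval with random generative priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Gaussian measurements a convex penalty needs to recover a signal generated by a random ReLU network. Let $\rho$ be the ratio of latent to ambient dimension. For one layer and $\rho\to0$, the atomic norm of the generator has its phase transition at measurement rate $(3\rho^2/2\pi^2)^{1/3}$, to leading order. At any fixed depth, every convex penalty needs a rate at least of order $\rho\log(1/\rho)$. Assuming the conjectured hardness of a single-index detection problem, every polynomial-time convex penalty needs a rate that stays bounded away from zero as $\rho\to0$. These two lower bounds also hold for phase retrieval. The algorithmic advantage of generative priors over sparsity is therefore a non-convex phenomenon.

## 1 Introduction

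The theory of compressed sensing was built around a convex program. Minimising the $\ell_1$ norm recovers a signal with a fraction $\rho$ of non-zero entries once the measurement rate exceeds the Donoho–Tanner line, which behaves as $2\rho\log(1/\rho)$ for small $\rho$ [1]. Generative networks have since become an alternative to sparsity [2]. Aubin, Loureiro, Baker, Krzakala and Zdeborová [3] computed the phase diagrams for generators with random weights and compared them with those of a sparse prior with equally many degrees of freedom. They found that approximate message passing (AMP) comes much closer to the information-theoretic limit under the generative prior.

Their diagrams contain an information-theoretic line and an AMP line for perfect recovery. We ask where the line of convex optimisation lies. The question is not vacuous: every signal model has a canonical convex penalty, its atomic norm [4], and convex penalties are also learned from data [5].

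We use the model of [3]. The observations are

$$y=\varphi(Ax^\star),\qquad x^\star=G(z^\star)=\big(W_L\cdots(W_1z^\star)_+\cdots\big)_+ ,\tag{1}$$

with $\varphi(u)=u$ for compressed sensing and $\varphi(u)=|u|$ for phase retrieval. The matrix $A\in\mathbb R^{n\times d}$ has i.i.d. $N(0,1)$ entries. The known weights $W_l\in\mathbb R^{k_l\times k_{l-1}}$ have i.i.d. $N(0,2/k_l)$ entries, with $k_0=k$ and $k_L=d$, and $z^\star\sim N(0,I_k/k)$. By homogeneity these variances only fix the scale $|x^\star|\approx1$.

All dimensions grow with $\alpha=n/d\in(0,1]$ and $\rho=k/d$ fixed. The depth $L$ and the ratios $k_l/k$ for $l<L$ are also fixed, and we call them the *hidden architecture*. Limits $\rho\to0$ are taken afterwards.

We study estimators of the form

$$\hat x\in\operatorname*{argmin}_x\ \{R(x)+\mathcal L(Ax)\}.\tag{2}$$

The *penalty* $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. It may depend on the weights in any measurable way, but not on $A$ or $z^\star$. The data term $\mathcal L$ is arbitrary: it may depend on $(A,y)$ and need not be convex. This covers basis pursuit, penalised least squares and the usual phase retrieval losses.

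**Previous results on convex recovery:** The transition of a given penalty is located by the statistical dimension of its descent cone [4, 6]. The closest work to ours is that of Celentano and Montanari [7]. They proved that convex penalties can be strictly worse than AMP when the prior only describes the distribution of the signal's entries.

For random ReLU generators, the standard efficient algorithms are non-convex iterations in the latent space [8–12]. The lower bounds of [13, 14] concern specially constructed generators and do not apply to (1). The convex hull of the range of one ReLU layer appears in convex formulations of network training [15], and recovery of a planted neuron from uncompressed outputs is studied in [16].

Our computational argument borrows two ideas. Bandeira, Kunisky and Wein [17] used computationally quiet planting to rule out efficient certification. Diakonikolas, Kane and Zarifis [18] used sign functions with vanishing low moments that correlate with a ReLU.

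**Summary of results:** For sparse signals, the $\ell_1$ norm is both the atomic norm and a tractable penalty. For generative priors we find three different scales.

(a) For $L=1$, the atomic norm has its transition at $\alpha\sim(3\rho^2/2\pi^2)^{1/3}\approx0.534\,\rho^{2/3}$ (Theorem 1).

(b) At any depth, every convex penalty fails below $c\rho\log(1/\rho)$, whatever its computational cost. For one-layer compressed sensing this order is tight (Theorem 2).

(c) At any depth, under a standard hardness hypothesis, every tractable convex penalty fails below a constant $\alpha_0>0$ that does not depend on $\rho$ (Theorem 3).

Results (a) and (b) are unconditional. By comparison, a simple non-convex iteration solves one-layer compressed sensing at $\alpha=O(\rho)$.

## 2 Analysis of convex estimators

### 2.1 Performance of a general convex penalty

We write $|\cdot|$ for the Euclidean norm and "whp" for "with probability tending to one as $k\to\infty$". Constants $c,C>0$ depend only on the hidden architecture. We use Gaussian concentration and isoperimetry, the Bernstein and Sudakov inequalities, and the usual bounds on Gaussian matrix norms [19].

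We record what one layer does to vectors $u,u'$ of bounded norm that are independent of $W_l$. The law of large numbers gives

$$\langle W_lu',(W_lu)_+\rangle-\langle u',u\rangle\to0 .\tag{3}$$

It also shows that $u\mapsto(W_lu)_+$ asymptotically preserves norms and sends an angle $\theta>0$ to $\theta'$, where [20]

$$\cos\theta'=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi},\qquad\text{so that}\quad 0<\theta'\le\theta,\quad\theta'=\theta+O(\theta^2).\tag{4}$$

Our lower bounds use the following weak notion of success.

**Definition.** The penalty $R$ achieves *$(\varepsilon,\gamma)$-recovery* if there is $\hat x$ with $R(\hat x)<\infty$ such that every $x$ with $Ax=A\hat x$ and $R(x)\le R(\hat x)+\gamma$ satisfies $|x-x^\star|\le\varepsilon$.

This holds whenever, for some $\mathcal L$, problem (2) attains a finite minimum and all points within $\gamma$ of the optimal value are $\varepsilon$-close to $x^\star$. The definition does not involve $\varphi$, so a lower bound applies to both inverse problems. Set

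$$F_\varepsilon(z)=\min_{|x-G(z)|\le\varepsilon}R(x),\qquad K=\{x:R(x)\le F_\varepsilon(z^\star)+\gamma\}.$$

The set $K$ is closed, convex and independent of $A$. The first lemma says that it comes close to every typical output of the generator.

**Lemma 1.** Fix $\varepsilon>0$. Let $z'$ have law $N(0,I_k/k)$ conditionally on the weights, with arbitrary dependence on $z^\star$. Then whp some $x$ satisfies $|x-G(z')|\le2\varepsilon$ and $R(x)\le F_\varepsilon(z^\star)$.

*Proof.* Condition on the weights. Whp the Lipschitz constant of $G$ is bounded independently of $k$. Let
$$q=\inf\{t:\mathbb P(F_\varepsilon(z^\star)\le t)\ge1/k\}\in\mathbb R\cup\{+\infty\}.$$
Then $F_\varepsilon(z^\star)\ge q$ with probability at least $1-1/k$, and the set $\{F_\varepsilon\le q\}$ has Gaussian measure at least $1/k$. By isoperimetry, whp this set contains a point $z$ with $|z-z'|\le k^{-1/4}$. Take $x$ to be the minimiser defining $F_\varepsilon(z)$. ∎

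The second lemma says that recovery fails when $K$ is wide.

**Lemma 2.** Condition on the weights and $z^\star$. Let $\mathcal B$ be a compact convex set at distance greater than $\varepsilon$ from $x^\star$, let $U=(K\cap\mathcal B)-x^\star$, and let $Z\sim N(0,I_d)$. Then

$$\mathbb P\big((\varepsilon,\gamma)\text{-recovery}\big)\le2\,\mathbb P\Big(\max_{u\in U}\big[\langle Z,u\rangle-2\sqrt n\,|u|\big]\le3\varepsilon\sqrt d\Big)+o(1),\tag{5}$$

where $\max\emptyset=-\infty$ and the $o(1)$ depends only on $n$ and $d$.

*Proof.* Assume $U\ne\emptyset$, and let $Z'\sim N(0,I_n)$ be independent of $Z$. Gordon's inequality [21, Theorem 3(i)] states that, for compact $U$ and any $t$,

$$\mathbb P\Big(\min_{|\mu|=1}\max_{u\in U}\langle\mu,Au\rangle<t\Big)\le2\,\mathbb P\Big(\min_{|\mu|=1}\max_{u\in U}\big[\langle Z,u\rangle+|u|\langle Z',\mu\rangle\big]\le t\Big).$$

Take $t=3\varepsilon\sqrt d$. Whp $|Z'|\le2\sqrt n$ and $\|A\|\le3\sqrt d$. Hence, outside an event whose probability is at most the right side of (5), we have $\|A\|\le3\sqrt d$ and the convex set $AU$ contains the centred ball of radius $t$.

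If recovery held, this ball would contain $A(\hat x-x^\star)$. Some $x\in K\cap\mathcal B$ would then satisfy $Ax=A\hat x$ and $R(x)\le F_\varepsilon(z^\star)+\gamma\le R(\hat x)+\gamma$. Since $|x-x^\star|>\varepsilon$, this is a contradiction. ∎

### 2.2 Atomic norm threshold

Let $L=1$. The analogue of the $\ell_1$ norm is the gauge of $\operatorname{conv}\{G(z):|z|\le1\}$, namely

$$\|x\|_G=\inf\Big\{\sum_j|z_j|\ :\ x=\sum_jG(z_j)\Big\}.$$

We say that a penalty *recovers exactly* if $x^\star$ is its unique minimiser on $\{x:Ax=Ax^\star\}$.

**Theorem 1.** Let $\alpha_{\rm at}=(3\rho^2/2\pi^2)^{1/3}$. For every $\eta>0$ and all sufficiently small $\rho$, the penalty $\|\cdot\|_G$ recovers exactly whp if $\alpha>(1+\eta)\alpha_{\rm at}$, and whp does not if $\alpha<(1-\eta)\alpha_{\rm at}$.

We use the following result [6, Theorem II]. Let $\mathcal N$ be the polar of the descent cone of a proper convex function at $x^\star$, and let $\delta=\mathbb E_Z\operatorname{dist}^2(Z,\mathcal N)$ with $Z\sim N(0,I_d)$. The probability of exact recovery tends to one if $(n-\delta)/\sqrt d\to+\infty$, and to zero if $(n-\delta)/\sqrt d\to-\infty$. Since the distance is 1-Lipschitz in $Z$, it suffices to estimate it whp over the weights, $z^\star$ and $Z$ jointly.

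In this subsection we rescale so that $|z^\star|=1$ and the rows $w_i$ of $W=W_1$ are standard Gaussian. Put

$$\ell=\log(1/\rho),\quad g_i=\langle w_i,z^\star\rangle,\quad D=\operatorname{diag}(\mathbf 1\{g_i>0\}),\quad v_i=-\operatorname{sign}(g_i)(w_i-g_iz^\star).$$

The $v_i$ are standard Gaussian in $(z^\star)^\perp$ and independent of $g$. For every $z$,

$$G(z)=DWz+\kappa(z),\qquad\kappa_i(z)=\big(\langle v_i,z\rangle-\langle z^\star,z\rangle|g_i|\big)_+ .\tag{6}$$

The vector $\kappa(z)$ is supported on the neurons that switch between $z^\star$ and $z$. Call $\lambda\in\mathbb R^d$ a *certificate of value $\tau\ge0$* if

$$W^\top D\lambda=\tau z^\star\quad\text{and}\quad\langle\lambda,\kappa(z)\rangle\le\tau\big(|z|-\langle z^\star,z\rangle\big)\ \text{ for all }z.\tag{7}$$

Almost surely $\kappa$ vanishes near $z^\star$. So (7) says exactly that $z^\star$ maximises $\langle\lambda,G(z)\rangle$ on the unit ball, with value $\tau$. If a certificate with $\tau>0$ exists, then $\|x^\star\|_G=1$, the vector $\lambda/\tau$ is a subgradient of $\|\cdot\|_G$ at $x^\star$, and $\mathcal N$ is the set of all certificates.

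We need three uniform estimates. Inside expectations, $g,Z,v,\kappa$ refer to a single neuron.

**Lemma 3.** Let $a_i=a(g_i,Z_i)$ for a fixed function with $|a(g,Z)|\le2+|Z|$. For small $\rho$, the following hold whp, with absolute constants.

(i) For every unit vector $z$ at angle $\theta\ge\rho$ from $z^\star$,
$$\big|\tfrac1d\langle a,\kappa(z)\rangle-\mathbb E[a\kappa(z)]\big|\le C\sqrt\rho\,\theta^{3/2}.$$

(ii) For every unit vector $e\perp z^\star$,
$$\sum_i\langle v_i,e\rangle^2\,\mathbf 1\{\langle v_i,e\rangle>\ell^{3/4}\}\le(1+C\ell^{-1/4})\,k.$$

(iii) Every $r\in\mathbb R^k$ equals $W^\top b$ for some $b$ supported on $\{i:g_i>1\}$ with $\|b\|_\infty\le C|r|/d$.

*Proof.* We use mixed-tail chaining [22, Theorem 3.5] in the following form. Suppose a process is indexed by a subset of a ball of radius $\Theta$ in $\mathbb R^k$, and its increment between $z$ and $z'$ exceeds $C|z-z'|(\sigma\sqrt s+s)$ in absolute value with probability at most $2e^{-s}$, for all $s>0$. Then its oscillation is at most $C'\Theta(\sigma\sqrt k+k)$ with probability at least $1-2e^{-k}$.

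(i) Let $z,z'$ be unit vectors within angle $\Theta\le1$ of $z^\star$. The variable $M=\max(|\langle v,z\rangle|,|\langle v,z'\rangle|)$ has sub-Gaussian norm at most $C\Theta$. Both $\kappa(z)$ and $\kappa(z')$ vanish unless $|g|\le2M$, so

$$|a|\,|\kappa(z)-\kappa(z')|\le(2+|Z|)\big(|\langle v,z-z'\rangle|+2M|z-z'|\big)\,\mathbf 1\{|g|\le2M\}.$$

Given $(v,Z)$, the indicator has mean at most $2M$. The $p$-th moment of the left side is therefore at most $p!\,C^p\,\Theta\,|z-z'|^p$ for $p\ge2$. For $\Theta>1$ the same bound follows from $|\kappa(z)-\kappa(z')|\le|\langle w,z-z'\rangle|$.

Bernstein's inequality gives the increment condition for the centred sum, with $\sigma=\sqrt{d\Theta}$. The process vanishes at $z^\star$, so on the cap it is bounded by $C\Theta(\sqrt{kd\Theta}+k)$. For $\Theta\ge\rho$ this is at most $Cd\sqrt\rho\,\Theta^{3/2}$. A union bound over dyadic $\Theta$ concludes.

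(ii) Let $m=\lceil2k\ell^{-3/2}\rceil$. By a union bound, whp every matrix formed by $m$ of the $v_i$ has norm at most
$$\sqrt k+\sqrt m+\sqrt{3m\log(ed/m)}\le(1+C\ell^{-1/4})\sqrt k.$$
If $m$ indices had $\langle v_i,e\rangle>\ell^{3/4}$, their squares would sum to more than $2k$, contradicting this bound. So there are fewer than $m$ such indices, and the same bound gives the claim.

(iii) The support function of $\{W^\top b:\|b\|_\infty\le1,\ \operatorname{supp}b\subset\{g_i>1\}\}$ at a unit vector $e$ is $\sum_i\mathbf 1\{g_i>1\}|\langle w_i,e\rangle|$. Its mean is at least $cd$, and chaining with $\sigma=\sqrt d$ bounds its deviations uniformly by $C\sqrt{kd}$. The set therefore contains the ball of radius $cd/2$. ∎

The next lemma reduces the construction of a certificate to scalar inequalities.

**Lemma 4.** Fix $\eta\in(0,1)$, let $\rho$ be small, and let $t\ge\rho$. Suppose $|a(g,Z)|\le1+|Z|$, that $a=0$ when $|g|\le\rho\ell$, and that for all unit vectors $z$,

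$$|\mathbb E[a\,g_+]-t|\le\sqrt\rho,\qquad\mathbb E[a\,\kappa(z)]\le t\,(1-\langle z^\star,z\rangle),\qquad a\le(1-\eta)\frac{2t}{\rho}|g|.\tag{8}$$

Then whp there is a certificate $\lambda$ of value $td$ with $\sum_i(\lambda_i-a_i)^2\le Ck\ell$.

*Proof.* Let $r=td\,z^\star-W^\top Da$. Its component along $z^\star$ is at most $\sqrt\rho\,d+o(d)$ in absolute value. Given $(g,Z)$, its orthogonal component is Gaussian with variance $|Da|^2\le Cd$ per coordinate. So $|r|\le C\sqrt{kd}$ whp, and Lemma 3(iii) gives $b$ with $W^\top Db=r$ and $\|b\|_\infty\le C\sqrt\rho$.

For a constant $B\ge1$ to be chosen, set

$$s(g)=\mathbf 1\{-1<g<0\}\min\big(1,B\sqrt{\rho/|g|}\big),\qquad\lambda_i=a_i-s(g_i)+b_i .$$

Since $s$ vanishes on active neurons, $W^\top D\lambda=td\,z^\star$. Since $\mathbb E s^2\le B^2\rho(1+\ell)$, the distance bound holds whp. It remains to check the inequality in (7) for $z=\cos\theta\,z^\star+\sin\theta\,e$, with $e\perp z^\star$ a unit vector.

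*Angles $\theta\ge B^2\rho$.* If $\theta\le\pi/2$, consider the event $\{-\theta/2<g<0,\ \langle v,e\rangle\ge1\}$. Otherwise consider $\{-1<g<-1/2,\ \langle v,e\rangle\ge1\}$. This event has probability at least $c\theta$, and on it $\kappa\ge c\theta$ and $s\ge B\sqrt{\rho/\theta}$. Hence $\mathbb E[s\kappa]\ge cB\sqrt\rho\,\theta^{3/2}$.

Taking expectations in (6) gives
$$\mathbb E\kappa=(1-\cos\theta)/\sqrt{2\pi}.\tag{9}$$
Apply Lemma 3(i) to $a-s$, and also to the constant function $1$ in order to bound $\langle b,\kappa\rangle\le\|b\|_\infty\sum_i\kappa_i$. We obtain

$$\tfrac1d\langle\lambda,\kappa(z)\rangle\le t(1-\cos\theta)+(C-cB)\sqrt\rho\,\theta^{3/2}.$$

Here $C$ does not depend on $B$, because $0\le s\le1$. We choose $B\ge C/c$.

*Angles $\theta<B^2\rho$.* An index with $\lambda_i>0$ and $\kappa_i>0$ has $|g_i|>\rho\ell$, and hence $\langle v_i,e\rangle>\rho\ell\cot\theta>\ell^{3/4}$. For such an index,

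$$\lambda_i\le\Big(1-\frac\eta2\Big)\frac{2t}\rho|g_i|,\qquad\kappa_i\le\frac{\sin^2\theta\,\langle v_i,e\rangle^2}{4\cos\theta\,|g_i|}.$$

The first bound uses $b_i\le C\sqrt\rho\,|g_i|$ and $t\ge\rho$. The second is the inequality $(p-q)_+\le p^2/4q$ for $q>0$. By Lemma 3(ii),

$$\langle\lambda,\kappa(z)\rangle\le\Big(1-\frac\eta2\Big)(1+C\ell^{-1/4})\,td\,\frac{\sin^2\theta}{2\cos\theta},$$

which is at most $td(1-\cos\theta)$ for small $\rho$. ∎

*Proof of Theorem 1.* Let $\theta_0=(3\pi\rho^2/2)^{1/3}$, so that $\alpha_{\rm at}=\theta_0/\pi$ and $\rho^2/(2\theta_0^2)=\theta_0/(3\pi)$. Put $p=(Z-|g|/\theta_0)_+$. Substituting $g=\theta_0u$ and using $\mathbb EZ_+^3=\sqrt{2/\pi}$ gives, as $\rho\to0$,

$$\mathbb Ep^2\sim\frac{2\theta_0}{3\pi},\qquad\mathbb E[p|g|]\sim\frac{\theta_0^2}{3\pi},\qquad\mathbb E[Zp]\sim\frac{\theta_0}{\pi}.\tag{10}$$

These equivalences are unchanged by restricting to $|g|\le1$.

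*Upper bound.* For $\eta<1/4$, take $t=(1+2\eta)\rho/(2\theta_0)$ and

$$a=\big[\min(Z,|g|/\theta_0)+\min(2tg_+,1)\big]\,\mathbf 1\{|g|>\rho\ell\}.$$

We check the three conditions in (8).

- We have $\mathbb E[ag_+]=t+O(\theta_0^2)$, and $\theta_0^2\ll\sqrt\rho$.
- We have $\mathbb E[a\,|\,g]\le2tg_+$. With $g'=\langle w,z\rangle$, (6) and Cauchy–Schwarz give $\mathbb E[g_+\kappa]=\mathbb E[g_+g'_+]-\mathbb E[g_+g']\le(1-\langle z^\star,z\rangle)/2$.
- We have $a\le(1/\theta_0+2t)|g|\le(1-\eta)2t|g|/\rho$ for small $\rho$.

Where $|g|>\rho\ell$, the difference $a-Z=\min(2tg_+,1)-p$ is a difference of two non-negative terms. Therefore

$$\mathbb E(a-Z)^2\le2t^2+\mathbb Ep^2+C\rho\ell\le(1+C\eta)\,\theta_0/\pi .$$

Since $\rho\ell\ll\theta_0$, Lemma 4 and the triangle inequality give $\operatorname{dist}^2(Z,\mathcal N)\le(1+C\eta)\alpha_{\rm at}d$ whp.

*Lower bound.* The mechanism is that a single neuron can be switched at a very small cost in latent norm. Let $P$ project onto the orthogonal complement of $z^\star$ and of all $w_j$ with $|g_j|<k^{-1/4}$. Whp its rank is $k-O(k^{3/4})$. Given $g$ and $P$, the vectors $Pw_i$ for the remaining rows are independent standard Gaussians in the range of $P$. So whp, uniformly over remaining rows $i\ne j$,
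$$|Pw_i|^2=(1+o(1))k,\qquad|\langle w_j,Pw_i\rangle|\le C\sqrt{k\log k}.$$

For $i$ in $I=\{i:k^{-1/4}\le|g_i|\le1\}$, consider

$$z=z^\star-2g_i\,Pw_i/|Pw_i|^2 .$$

This reverses $g_i$, leaves unchanged the pre-activations smaller than $k^{-1/4}$ in absolute value, and changes the others by $O(\sqrt{\log k/k})$. Only neuron $i$ switches, so $\kappa(z)$ has the single non-zero entry $|g_i|$. Moreover $|z|-\langle z^\star,z\rangle\le(2+o(1))g_i^2/k$. By (7), every certificate satisfies

$$\lambda_i\le(2+o(1))\,\langle\lambda,x^\star\rangle\,|g_i|/k\qquad(i\in I).$$

Let $p_i=(Z_i-|g_i|/\theta_0)_+\mathbf 1\{i\in I\}$. Multiplying by $p_i$ and summing shows that $\langle\lambda,u\rangle\le0$ for all $\lambda\in\mathcal N$, where

$$u=p-\beta x^\star,\qquad\beta=\frac{2+o(1)}k\sum_ip_i|g_i| .$$

Consequently

$$\operatorname{dist}^2(Z,\mathcal N)\ge2\langle Z,u\rangle-|u|^2\ge2\langle Z,p\rangle-|p|^2-\beta^2|x^\star|^2-o(d),$$

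because $\langle p,x^\star\rangle\ge0$ and $\langle Z,x^\star\rangle=o(d)$. We have $|x^\star|^2/d\to1/2$, and by (10) the limit of $\beta$ is equivalent to $\rho/\theta_0$. After division by $d$, the limit of the right side is therefore equivalent to
$$\frac{2\theta_0}\pi-\frac{2\theta_0}{3\pi}-\frac{\theta_0}{3\pi}=\alpha_{\rm at}.\qquad∎$$

### 2.3 Optimal convex threshold

We now allow any penalty and any depth, and return to the normalisation of (1).

**Theorem 2.** Let $\rho$ be sufficiently small, depending on the hidden architecture.

(i) If $\alpha\le c\rho\log(1/\rho)$, there is $\varepsilon>0$ such that, for every sequence of convex penalties, the probability of $(\varepsilon,0)$-recovery tends to zero.

(ii) If $L=1$ and $\alpha\ge C\rho\log(1/\rho)$, the penalty $\|x\|_G-\sqrt{\pi/d}\,\sum_ix_i$ recovers exactly whp.

The idea of (i) is the following. By Lemma 1 and convexity, $K$ nearly contains the midpoints of typical chords of the range of $G$. At angular scale $\theta$, the kink of the ReLU displaces these midpoints by $\theta^{3/2}$. Each dyadic scale in $[\rho,1]$ then costs order $k$ measurements, and the costs add because different scales involve different neurons.

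*Proof of (i).* Fix a small constant $\theta_*$. Let $\theta$ range over the powers of two in $[\rho,\theta_*]$, whose number is $J\asymp\log(1/\rho)$. Whp all $\|W_l\|\le C$. For a *sample* $\xi\sim N(0,I_k/k)$, put

$$z^\pm=\cos\theta\,z^\star\pm\sin\theta\,\xi,\qquad\Delta=\tfrac12\big(G(z^+)+G(z^-)\big)-x^\star .$$

Let $g_l(z)$ be the pre-activation of layer $l$, let $D_l=\operatorname{diag}(\mathbf 1\{g_l(z^\star)>0\})$, and let $\kappa_l(z)=g_l(z)_+-D_lg_l(z)$. With $P_l=D_LW_L\cdots D_{l+1}W_{l+1}$ and $P_L=I$, induction gives $G(z)=P_0z+\sum_{l\ge1}P_l\kappa_l(z)$. Hence

$$\Delta=\sum_{l=1}^LP_l\bar\kappa_l-(1-\cos\theta)x^\star,\qquad\bar\kappa_l=\tfrac12\big(\kappa_l(z^+)+\kappa_l(z^-)\big),\qquad\|P_l\|\le C.\tag{11}$$

*Good samples.* Let $h,h^\pm$ be the inputs of the last layer at $z^\star,z^\pm$, and write $h^\pm=h+h_{\rm e}\pm h_{\rm o}$. Let $\omega_\theta(g)=\max(\theta/|g|,|g|/\theta)^{1/4}$. Call a sample *good* if:

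1. $G(z^+)$ and $G(z^-)$ are within $2\varepsilon$ of $K$;
2. $\langle x^\star,\Delta\rangle\le-\theta^2/5$;
3. $\big||h|-1\big|\le\theta$, $\ |\langle h,h_{\rm o}\rangle|\le\theta^2$, $\ \big||h_{\rm o}|^2-\theta^2\big|\le C\theta^3$ and $|h_{\rm e}|^2\le C\theta^3$;
4. $\sum_i\omega_\theta\big(\sqrt{k_l/2}\,g_{l,i}(z^\star)\big)\,\bar\kappa_{l,i}^2\le C\theta^3$ for every $l$.

A given sample is good whp. Property 1 is Lemma 1. Properties 2 and 3 follow from (4): at every layer, the limiting angles between the images of $z^\star,z^+,z^-$ are $\theta,\theta,2\theta$ up to $O(\theta^2)$, and the first two are equal.

For property 4, condition on the earlier layers. The pre-activations at $z^\star$ and at $z^+$ (or $z^-$), multiplied by $\sqrt{k_l/2}$, form i.i.d. Gaussian pairs. Their limiting law is that of $(g,\cos\theta'g+\sin\theta'g')$, with $g,g'$ independent standard Gaussians and $\theta'\le\theta$. Chebyshev's inequality reduces the claim to
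$$\mathbb E\big[\omega_\theta(g)\,(\theta|g'|-|g|/2)_+^2\big]\le C\theta^3,$$
which follows on substituting $g=\theta u$.

Draw $N=\lceil e^{c_1k}\rceil$ independent samples at each scale, with $c_1>0$ small. By Markov's inequality, whp at least half of them are good.

*Separation.* We claim that whp all pairs of good samples at the same scale satisfy

$$|\Delta-\Delta'|^2\ge c\,\theta^3.\tag{12}$$

The map $\xi\mapsto h_{\rm o}$ is odd and $C\theta$-Lipschitz. Given a second sample with property 3, Gaussian concentration therefore gives $|\langle h_{\rm o},h'_{\rm o}\rangle|\le\theta^2/10$, except with probability $2e^{-ck}$. Condition on this bound and on property 3 for both samples. These events do not involve $W_L$.

For a standard Gaussian row $w$, consider the event

$$\langle w,h_{\rm o}\rangle\in[2\theta,3\theta],\qquad|\langle w,h\rangle|,\ |\langle w,h'_{\rm o}\rangle|,\ |\langle w,h_{\rm e}\rangle|,\ |\langle w,h'_{\rm e}\rangle|\le\theta/10 .$$

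The vectors $h,h_{\rm o}/\theta,h'_{\rm o}/\theta$ have a well-conditioned Gram matrix. So the first three conditions have probability at least $c\theta$, and they confine the projection of $w$ on the span of these vectors to a bounded set. As $|h_{\rm e}|,|h'_{\rm e}|\le C\theta^{3/2}$, the last two conditions have conditional probability at least $1/2$ when $\theta_*$ is small.

On this event, the corresponding coordinate of $\Delta-\Delta'$ is at least $\sqrt{2/d}\,(0.9\theta-0.3\theta)$. By a Chernoff bound, at least $c\theta d$ rows realise the event, except with probability $e^{-c\theta d}\le e^{-ck}$. A union bound over $JN^2$ pairs proves (12) for small $c_1$.

*Adding the scales.* Let $Z\sim N(0,I_d)$ be independent of everything else. At each scale, let $\Delta_\theta$ maximise $\langle Z,\Delta\rangle$ over the good samples. These samples have $|\Delta|\le C\theta^{3/2}$, by (11) and property 4. Sudakov's minoration with (12), followed by concentration, gives $\langle Z,\Delta_\theta\rangle\ge c\sqrt k\,\theta^{3/2}$ whp.

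We have $\sum_\theta1/\omega_\theta(g)\le C$ for every $g\ne0$. Cauchy–Schwarz in each coordinate, together with property 4, then gives $|\sum_\theta\theta^{-3/2}\bar\kappa_{l,\theta}|^2\le CJ$ for the selected samples. By (11), the vector $V=\sum_\theta\theta^{-3/2}\Delta_\theta$ satisfies

$$\langle Z,V\rangle\ge cJ\sqrt k,\qquad|V|\le C\sqrt J.$$

Let $u_0=V/\sum_\theta\theta^{-3/2}$, a convex combination of the $\Delta_\theta$. If $n$ is at most a small constant times $Jk$, there is $c_\rho>0$, independent of $k$ and $\varepsilon$, such that

$$\langle Z,u_0\rangle-2\sqrt n\,|u_0|\ge c_\rho\sqrt d,\qquad\langle x^\star,u_0\rangle\le-\rho^2/5,\qquad|u_0|\le C.$$

By property 1 and the convexity of $K$, some $u\in K-x^\star$ lies within $2\varepsilon$ of $u_0$. Take
$$\mathcal B=x^\star+\{u:|u|\le C+1,\ \langle x^\star,u\rangle\le-\rho^2/10\}.$$
For $\varepsilon$ small in terms of $\rho$, whp $\mathcal B$ is at distance greater than $\varepsilon$ from $x^\star$, we have $u\in U$, and the maximum in (5) exceeds $3\varepsilon\sqrt d$. Lemma 2 concludes. ∎

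*Proof of (ii).* In the scaling of Section 2.2, the penalty is $\|x\|_G-\langle\mathbf 1,x\rangle/(td)$ with $t=1/\sqrt{2\pi}$. Apply Lemma 4 with $\eta=1/2$ and

$$a=\big(1+\min(Z,2\sqrt\ell)\big)\,\mathbf 1\{|g|>\rho\ell\}.$$

The first condition in (8) holds because $\mathbb Eg_+=t$, and the truncations change this by $O(\rho^2\ell^2)$. The second follows from $\mathbb E[a\,|\,g]\le1$ and (9). The third follows from $1+2\sqrt\ell\le t\ell$.

The resulting certificate $\lambda$ makes $(\lambda-\mathbf 1)/(td)$ a subgradient of the penalty at $x^\star$. Since $\mathbb E(a-1-Z)^2\le C\rho\ell$, whp $|\lambda-\mathbf 1-Z|^2\le Ck\ell$. Thus $\delta\le Ck\ell$. ∎

### 2.4 Tractable convex threshold

No efficient method is known for evaluating $\|x\|_G$. We now impose a computational constraint, in the real-number model of computation.

**Definition.** Let $\gamma=\gamma_k\ge0$. A penalty is *tractable at accuracy $\gamma$* if a polynomial-time algorithm, given the weights and a set $\mathcal B$ cut out by one ball and at most two half-spaces, returns a value $\operatorname{val}(\mathcal B)$ with

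$$\min_{\mathcal B^+}R-\gamma/4\le\operatorname{val}(\mathcal B)\le\min_{\mathcal B}R+\gamma/4 .$$

Here $\mathcal B^+$ is the closed $1/d$-neighbourhood of $\mathcal B$.

This is the usual guarantee of the ellipsoid method. Under the customary bounds on the size of the numbers involved, it covers linear and semidefinite relaxations of polynomial size. It also covers convex networks trained in polynomial time on samples from $G$, whose training randomness can be counted among the weights.

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Choose $0<s_1<1<s_2$ with $s_1\phi(s_1)=s_2\phi(s_2)$ and $\Phi(s_2)-\Phi(s_1)=1/4$. Such a pair exists by continuity, since along the first constraint the difference runs from $1/2$ to $0$. Define

$$\psi(u)=\begin{cases}+1&\text{if }s_1<|u|<s_2,\\-1&\text{otherwise.}\end{cases}$$

The two constraints and evenness make $\psi$ orthogonal to $1,u,u^2,u^3$ under the Gaussian measure.

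Consider $d$ pairs $(q_i,Y_i)$ with independent $q_i\sim N(0,I_k)$ and $Y_i\in\{\pm1\}$. Under the *null* law, the labels are independent fair signs. Under the *planted* law, a unit vector $e$ is drawn uniformly, and the labels are conditionally independent with means $\psi(\langle q_i,e\rangle)/2$.

**Hypothesis (H).** For every fixed ratio $d/k$, every randomised polynomial-time test distinguishes these two laws with advantage $o(1)$.

This is a noisy single-index model of generative exponent at least four. Damian, Pillaud-Vivien, Lee and Bruna [23] proved statistical-query and low-degree lower bounds of order $k^2$ samples for such models. Hypothesis (H) only asks for hardness with $O(k)$ samples.

**Theorem 3.** Assume (H). There are $\alpha_0,\varepsilon>0$, depending only on the hidden architecture, with the following property. For every $\rho>0$, every $\alpha\le\alpha_0$ and every penalty that is tractable at accuracy $\gamma$, the probability of $(\varepsilon,\gamma)$-recovery tends to zero.

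*Proof.* We build a test from the penalty.

*Embedding the samples in a generator.* Draw $W_1,\dots,W_{L-1}$, and let $h(z)$ be the output of these hidden layers. Put

$$r=\prod_{l<L}\Big[2\big(1+\sqrt{k_{l-1}/k_l}\big)\Big]^{-1},\qquad M=r\,W_{L-1}\cdots W_1 .$$

For $L=1$ this means $h(z)=z$, $r=1$ and $M=I$. Whp $\|M\|\le1$, and otherwise we replace $M$ by zero. Let the rows of $W_L$ be $\sqrt{2/d}\,w_i$, where

$$w_i=Mq_i+(I-MM^\top)^{1/2}\zeta_i$$

and the $\zeta_i$ are fresh standard Gaussian vectors. Under both laws, the weights have exactly the distribution in (1). Under the planted law, they are also independent of $e$.

Draw a fresh $z^\star$, and set $Z_i=Y_i|N_i|$ with fresh $N_i\sim N(0,1)$. Under the null law, $Z\sim N(0,I_d)$ is independent of the weights and of $z^\star$.

*The planted signal.* Under the planted law, multiply $e$ by an independent length to obtain $z'\sim N(0,I_k/k)$. This vector is used only in the analysis. By (4), $\langle x^\star,G(z')\rangle\to1-2m$ for some $m>0$ depending only on $L$.

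Condition on $z'$, $z^\star$ and the hidden weights. For $z\in\{z',z^\star\}$, the Gaussian variables $\langle q_i,e\rangle$ and $\langle w_i,h(z)\rangle$ have covariance $\langle Me,h(z)\rangle$. By (3), this equals $r\langle e,z\rangle+o(1)$. The law of large numbers gives $\langle Z,x^\star\rangle/\sqrt d\to0$ and

$$\frac{\langle Z,G(z')\rangle}{\sqrt d}\to2c_*:=\frac1{\sqrt\pi}\,\mathbb E\Big[\psi(g)\big(rg+\sqrt{1-r^2}\,g'\big)_+\Big],$$

with $g,g'$ independent standard Gaussians.

To see that $c_*>0$, average over $g'$. The ReLU becomes $rg/2+f(g^2)$, where $f(t)=\frac12\mathbb E|r\sqrt t+\sqrt{1-r^2}\,g'|$. The function $f$ is strictly concave. This is clear for $r=1$. For $r<1$, the derivative $f'(t)$ is a positive multiple of $(2\Phi(u)-1)/u$ at $u=r\sqrt{t/(1-r^2)}$, which is strictly decreasing. By orthogonality we may discard $rg/2$ and subtract from $f$ its secant line through $s_1^2$ and $s_2^2$. What remains has the same sign as $\psi(g)$, so $c_*>0$.

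Set $\varepsilon=\min(m,c_*)/8$ and $\alpha_0=(c_*/16)^2$.

*The test.* Let $\mathcal B_0$ be the ball of radius $\varepsilon$ around $x^\star$, and put

$$\mathcal B_1=\{x:|x|\le2,\ \langle x^\star,x\rangle\le1-m\},\qquad\mathcal B_2=\mathcal B_1\cap\{x:\langle Z,x-x^\star\rangle\ge c_*\sqrt d\}.$$

Declare "planted" if $\operatorname{val}(\mathcal B_2)\le\operatorname{val}(\mathcal B_0)+\gamma/2$. For large $d$,

$$F_{2\varepsilon}(z^\star)-\gamma/4\le\operatorname{val}(\mathcal B_0)\le F_\varepsilon(z^\star)+\gamma/4.\tag{13}$$

*Under the planted law.* Lemma 1, applied with $2\varepsilon$, gives whp a point $x$ within $4\varepsilon$ of $G(z')$ with $R(x)\le F_{2\varepsilon}(z^\star)$. The limits above and $|Z|/\sqrt d\to1$ place $x$ in $\mathcal B_2$. By (13), the test declares "planted" whp.

*Under the null law.* Condition on the weights and $z^\star$, with $|x^\star|$ close to one. We may assume $F_\varepsilon(z^\star)<\infty$, since otherwise recovery is impossible. If the test declares "planted", then (13) gives a point $x\in K\cap\mathcal B_2^+$. Whp, $u=x-x^\star$ then satisfies

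$$\langle Z,u\rangle-2\sqrt n\,|u|\ge\big(c_*-8\sqrt\alpha-o(1)\big)\sqrt d>3\varepsilon\sqrt d .$$

The set $\mathcal B_1^+$ does not depend on $Z$ and is at distance at least $m/2>\varepsilon$ from $x^\star$. Applying Lemma 2 to it and averaging gives

$$\mathbb P_{\rm null}(\text{the test declares "null"})\ge\tfrac12\,\mathbb P\big((\varepsilon,\gamma)\text{-recovery}\big)-o(1).$$

The advantage of the test is thus at least half the recovery probability, up to $o(1)$. Hypothesis (H) concludes. ∎

## 3 Phase diagrams

At small $\rho$, the preceding results divide the *easy* phase of [3] into three regions.

- In the *non-convex* region, every convex penalty fails.
- In the *intractable convex* region, some convex penalty succeeds but, under (H), no tractable one does.
- In the *tractable convex* region, a polynomial-time convex program succeeds.

### 3.1 Single-layer generative prior

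To show that the first region is non-empty without relying on numerical state evolution, we record a benchmark. The iteration is that of [11], and the proof uses standard tools.

**Proposition.** Consider compressed sensing with $L=1$, small $\rho$ and $\alpha\ge C\rho$. Whp the iteration
$$z_{j+1}=z_j+\tfrac1nW^\top A^\top\big(y-AG(z_j)\big),\qquad z_0=0,$$
reduces $|z_j-z^\star|$ by a factor of at least two at every step.

*Proof.* Write

$$z_{j+1}-z^\star=\big[z_j-z^\star-W^\top(G(z_j)-x^\star)\big]+W^\top\big(I-\tfrac1nA^\top A\big)(G(z_j)-x^\star).$$

For $d/k$ above a constant, whp $\|W^\top\operatorname{diag}(\mathbf 1\{Wz>0\})W-I\|\le1/4$ for all $z\ne0$ [10]. Integrating along the segment from $z^\star$ to $z_j$ bounds the bracket by $|z_j-z^\star|/4$.

Let $T_r=\{(G(z)-x^\star)/r:|z-z^\star|\le r\}$. As $\|W\|\le C$, the Sudakov–Fernique inequality bounds its Gaussian width by $C\sqrt k$. Whp $G$ is linear within distance $k^{-3}$ of $z^\star$, so dyadic $r\le2$ give only $O(\log k)$ distinct sets $T_r$. Their union $T$ with $\{We:|e|\le1\}$ has radius at most $C$ and width at most $C\sqrt k$.

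The matrix deviation inequality [19, Chapter 9], applied to $T\pm T$, and polarisation give whp
$$\sup_{u,u'\in T}\big|\langle u,(I-\tfrac1nA^\top A)u'\rangle\big|\le C\sqrt{k/n}.$$
The second term is therefore also at most $|z_j-z^\star|/4$ when $n\ge Ck$. ∎

The table compares the compressed sensing thresholds as $\rho\to0$. The first row is from [3], and the other sparse entries follow from [1].

| Method | Sparse prior | One-layer ReLU prior |
|---|---|---|
| Information-theoretic | $\rho$ | $\rho$ |
| Polynomial time | $O(\rho\log\frac1\rho)$ | $\Theta(\rho)$ |
| Best convex penalty | $O(\rho\log\frac1\rho)$ | $\Theta(\rho\log\frac1\rho)$ |
| Atomic norm (exact recovery) | $\sim2\rho\log\frac1\rho$ | $\sim(3\rho^2/2\pi^2)^{1/3}$ |
| Best tractable convex penalty | $O(\rho\log\frac1\rho)$ | $\Theta(1)$, under (H) |

### 3.2 Multi-layer generative prior

Theorems 2(i) and 3 hold at every fixed depth and for both inverse problems. When the hidden widths are suitably large multiples of $k$, subgradient descent in the latent space succeeds at $\alpha=O(\rho\log(1/\rho))$ [12]. Under (H) there is therefore a window
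$$C\rho\log(1/\rho)\le\alpha\le\alpha_0$$
in which a local non-convex method recovers the signal and no tractable convex penalty does. The ratio between its endpoints diverges as $\rho\to0$.

For phase retrieval, a central observation of [3] is that generative priors remove the barrier at $\alpha=1/2$ that AMP faces under a sparse prior. Theorem 3 shows that, under (H), a barrier at constant $\alpha$ returns when the generative prior enters through a tractable convex penalty. This remains true if the non-convex data term is optimised exactly.

## 4 Conclusion and perspectives

We have located the convex lines of the phase diagram of a random ReLU prior at small compression ratio. The atomic norm follows a two-thirds power law with an explicit constant. Every convex penalty loses a logarithmic factor against the latent dimension. Conditionally on (H), tractable convex penalties compress by at most a constant factor, so for them the comparison between generative and sparse priors is reversed.

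These results are asymptotic in $\rho$, and the constants in Theorems 2 and 3 have not been optimised. For instance, the leading terms $0.534\,\rho^{2/3}$ and $2\rho\log(1/\rho)$ cross only near $\rho=10^{-5}$. Our upper bounds cover one-layer compressed sensing only. The exact lines at moderate $\rho$, the leading constant of the best convex penalty, and the limit of the tractable threshold as $\rho\to0$ remain open.
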